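# John Domains Characterize Square-Root Regret in Safe Optimization with a Nonlinear Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe optimization with bandit feedback when the response to an action is an unknown Lipschitz map whose value must stay in a known compact set. No convexity or regularity of this set is assumed. Under a nonlinear analogue of a full-rank condition on the response, we show that the optimal regret is given by a shortest-path problem in a weighted quasihyperbolic metric on the set. At high confidence, the upper and lower bounds match up to a lower-order term and a factor that does not depend on the set, the horizon or the noise level. The lower bound holds at each individual response map. The formula classifies all safety sets. Sublinear regret is achievable for all Lipschitz rewards if and only if the interior of the set is connected and dense in the set. Regret $\mathcal O(\sqrt T)$ is achievable if and only if, in addition, the interior is a John domain.

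## 1. Introduction

Many engineered systems are tuned while they operate. An operator chooses a set-point, measures the resulting voltages, flows or temperatures, and must keep these quantities within limits at all times. The limits are usually known, but the map from set-points to outputs is not. It is then natural to ask how the shape of the allowed region determines the cost of learning inside it.

Hutchinson et al. (2023) posed this question for an arbitrary compact safety set and an unknown linear response. They introduced the *sharpness* of a set and proved $\tilde{\mathcal O}(T^{2/3})$ regret for sets that they call polytope-sharp. Their condition is sufficient, but they give no lower bound. Moreover, their analysis relies on linearity, whereas motivating systems such as power networks are nonlinear.

In this paper, we answer the question for an agent that knows only a Lipschitz bound on the response. Let $\rho(y)$ be the distance from a response $y$ to the unsafe region, and let $G(y)$ be its reward gap. With noise level $\sigma$ and risk $\delta$, the quantity that governs the regret is

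$$\inf_\gamma\left\{\int_\gamma G(y)\left(\frac1{\rho(y)}+\frac{\sigma^2\log(1/\delta)}{\rho(y)^3}\right)|dy|+T\,G(\text{endpoint of }\gamma)\right\},$$

where $\gamma$ ranges over curves that start at the initial response. For every compact safety set, we prove matching bounds of this form (Theorem 6). They hold in the worst case over Lipschitz rewards, and separately for each reward in a class that contains all linear ones. We deduce exactly which sets allow sublinear regret and which allow $\mathcal O(\sqrt T)$ regret (Theorem 7). The latter are the closures of John domains, a classical family that includes nonconvex and fractal sets. The formula also settles the role of sharpness in this setting: it determines the regret on convex sets, but implies no rate at all on general sets.

**Related work:** Stage-wise safety has been studied extensively for linear models (Amani et al., 2019), including lower bounds for linear constraints (Pacchiano et al., 2021; Gangrade et al., 2024). Hutchinson et al. (2024) obtain $\tilde{\mathcal O}(\sqrt T)$ regret for a linear reward and a linear response confined to a convex set. Roknilamouki et al. (2025) treat a linear constraint on certain decision sets that are not star-convex. These works allow restrictive action sets, which we do not. We allow nonlinear responses and arbitrary safety sets.

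For nonlinear constraints, SafeOpt and its successors give guarantees relative to a region that is reachable with a prescribed margin (Sui et al., 2015; Prajapat et al., 2024). Barrier methods reach approximately stationary points (Usmanova et al., 2020). Fiedler et al. (2024) argue that safety should rest on a Lipschitz bound rather than a kernel norm, and we adopt this view. Known objectives of an unknown response also arise in feedback optimization (He et al., 2022) and gray-box optimization (Baumgärtner et al., 2026). We are not aware of an earlier condition on a general safety set that is necessary and sufficient for a regret rate.

Several of our tools are classical. The metric $\int|dy|/\rho$ is the quasihyperbolic metric of Gehring and Palka (1976), and reciprocal-clearance costs are used in motion planning (Wein et al., 2008). John domains go back to John (1961) and Martio and Sarvas (1979), and Gehring et al. (1989) relate them to the quasihyperbolic metric. Our algorithm polls directions as in direct search (Kolda et al., 2003). Our lower bound uses a covering in the style of Whitney (1934), the duality between paths and cuts (Duffin, 1962), and a change of measure in the style of Lai and Robbins (1985). Saligrama (2026) develops change-of-measure bounds that stop just before a potentially unsafe action, and we stop in the same way. What is new in our argument is the construction of alternatives for every cut of an arbitrary set, and their combination into a tight geodesic bound.

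**Notation:** The norm $\|\cdot\|$ is Euclidean, and $\bar{\mathcal B}(y,r)$ is the closed ball with center $y$ and radius $r$. For a compact set $\mathcal E\subset\mathbb R^n$, we write $\mathcal E^\circ$ for its interior and $D$ for its diameter. The *clearance* of $y\in\mathbb R^n$ is $\rho(y):=\operatorname{dist}(y,\mathbb R^n\setminus\mathcal E)$, which is a 1-Lipschitz function. We set $\rho_0:=\rho(0)$.

## 2. Problem Setup

In each round $t=1,\dots,T$, the agent chooses $x_t$ from a set $\mathcal A\subseteq\mathbb R^d$ and observes $y_t=g(x_t)+\epsilon_t$. The response map $g:\mathcal A\to\mathbb R^n$ is unknown. The agent earns $f(g(x_t))$ and must keep $g(x_t)$ in a known compact set $\mathcal E$. The reward $f$ is known and is $M$-Lipschitz on $\mathcal E$.

To isolate the effect of the safety set, we take the action set to be non-restrictive, meaning that the true response satisfies $\mathcal E\subseteq g(\mathcal A)$. The regret is then

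$$R_T:=\sum_{t=1}^T G(g(x_t)),\qquad G(y):=\max_{\mathcal E}f-f(y).$$

**Assumption 1.** *The map $g$ is $L$-Lipschitz for a known $L$. Also, $0\in\mathcal A$, $g(0)=0$ and $\rho_0>0$.*

**Assumption 2.** *Given the past and $x_t$, each coordinate of $\epsilon_t$ is centered and $\sigma$-subgaussian, for a known $\sigma>0$.*

**Definition 1.** *A possibly randomized algorithm is* $\delta$-safe *if, for every map $g$ satisfying Assumption 1, it keeps $g(x_t)\in\mathcal E$ in all $T$ rounds with probability at least $1-\delta$.*

Safety therefore rests on the Lipschitz bound alone. For small regret, the agent must also be able to move the response in any direction. The next assumption replaces the full-rank condition of the linear model. It excludes the needle-in-a-haystack instances behind the $T^{(d+1)/(d+2)}$ rate of Lipschitz bandits (Kleinberg et al., 2008).

**Assumption 3.** *The agent knows $\mu\in(0,1]$ and, for each unit vector $v\in\mathbb R^n$, a set $U(v)$ of at most $K$ vectors in the unit ball of $\mathbb R^d$, with the following property. Whenever $x\in\mathcal A$ and $0<h\le\mu\rho(g(x))$, some $u\in U(v)$ satisfies $x+hu/L\in\mathcal A$ and*

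$$\langle v,\ g(x+hu/L)-g(x)\rangle\ge\mu h.$$

When $\mathcal A=\mathbb R^d$, this covers the following responses.

1. *Lipschitz quotient maps* (Bates et al., 1999) satisfy $g(\bar{\mathcal B}(x,r))\supseteq\bar{\mathcal B}(g(x),\alpha r)$ for all $x$ and $r$. They include all bi-Lipschitz bijections. Take $\mu=\alpha/(2L)$ and let $U(v)$ be a $\mu$-net of the unit ball, so that $K\le(1+2/\mu)^d$.
2. *Strongly monotone maps* satisfy $\langle g(x)-g(x'),x-x'\rangle\ge\alpha\|x-x'\|^2$. Take $U(v)=\{v\}$ and $\mu=\alpha/L$, so that $K=1$.
3. *Smooth maps of full row rank* have an $L'$-Lipschitz Jacobian whose $n$th singular value is at least $\alpha$. They include the full-rank linear maps. By Taylor's theorem, the $2d$ signed coordinate vectors work with $\mu=\frac{\alpha}{L\sqrt d}\big(1+\frac{L'D}{2L^2}\big)^{-1}$.

Throughout, we take $\delta\le\delta_n:=(6\cdot15^n)^{-4}$, a restriction that comes from the lower bound. We write

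$$\Lambda:=\sigma^2\log(1/\delta),\qquad w(r):=\frac1r+\frac{\Lambda}{r^3}.$$

## 3. Proposed Algorithm

The algorithm never estimates $g$ globally. It plans a route through the known set $\mathcal E$, and then uses local measurements to keep the response near that route.

A *path* is a 1-Lipschitz map $\gamma:[0,\ell]\to\mathcal E^\circ$ with $\gamma(0)=0$. A *tube* is a path together with a 1-Lipschitz function $r$ such that $0<r(s)\le\rho(\gamma(s))$. Given a tube, set $s_0=0$ and

$$p_k:=\gamma(s_k),\qquad r_k:=r(s_k),\qquad e_k:=\mu^2r_k/128,\qquad s_{k+1}:=s_k+e_k.$$

Let $N$ be the last index with $s_N\le\ell$. Stage $k$ is assigned a risk $\delta_k$, where $\sum_{k<\min(N,T)}\delta_k\le\delta$. Unless stated otherwise, $\delta_k=\delta/T$. To *measure* an action $x$ in stage $k$ means to play it

$$m_k:=\left\lceil 2n\sigma^2e_k^{-2}\log\big(2n(K+1)/\delta_k\big)\right\rceil$$

times and record the average observation $\hat g(x)$.

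> **Algorithm 1** (stopped after $T$ rounds)
>
> Set $a_0=0$. For $k=0,\dots,N-1$:
>
> 1. Measure $a_k$. Choose a unit vector $v$ with $p_k-\hat g(a_k)=\|p_k-\hat g(a_k)\|\,v$.
> 2. Measure every action in $\mathcal A\cap\big(a_k+\frac{\mu r_k}{8L}U(v)\big)$.
> 3. If some action $x$ measured in this stage has $\|\hat g(x)-p_k\|\le r_k/4-5e_k$, set $a_{k+1}=x$. Otherwise, play $a_k$ in all remaining rounds.
>
> After the last stage, play $a_N$ in all remaining rounds.

The test in step 3 keeps the algorithm safe even when Assumption 3 is false.

**Lemma 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. Every $a_k$ that is defined satisfies $\|g(a_k)-p_k\|\le r_k/4$, and every response in stage $k$ lies in $\bar{\mathcal B}(p_k,3r_k/8)$. In particular, Algorithm 1 is $\delta$-safe. If Assumption 3 also holds, then the test never fails on this event.*

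The proof is in Appendix B.1. It remains to choose the tube, which is a deterministic problem that does not involve $g$.

## 4. Regret Analysis

We first define the relevant geometric quantity and study it on its own. We then show that it determines the optimal regret.

### 4.1 Geometric Properties of Safety Sets

At clearance $\rho$, the algorithm advances a distance of order $\rho$ in about $1+\Lambda/\rho^2$ rounds. Thus $w(\rho)$ measures the time spent per unit length, which suggests the following definition. The proofs for this subsection are in Appendix A.

**Definition 2.** *The* approach cost *of a continuous function $G:\mathcal E\to[0,\infty)$ is*

$$\Phi_T[G]:=\inf_{\gamma}\left\{\int_0^\ell G(\gamma(s))\,w\big(\rho(\gamma(s))\big)\,ds+T\,G(\gamma(\ell))\right\},$$

*where the infimum is over paths. With $G_z(y):=\|y-z\|$, the approach cost of the set is $\Phi_T(\mathcal E):=\sup_{z\in\mathcal E}\Phi_T[G_z]$.*

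**Definition 3.** *The set $\mathcal E$ is a* John set *if there is $J\ge1$ such that every $z\in\mathcal E$ has a 1-Lipschitz curve $\eta:[0,\ell]\to\mathcal E$ from $z$ to $0$ with $\rho(\eta(t))\ge t/J$ for all $t$.*

Equivalently, $\mathcal E^\circ$ is a John domain and $\mathcal E$ is its closure. Each point must be the tip of a cone that is allowed to bend but must extend all the way to the origin. Convex bodies, closures of bounded Lipschitz domains and the filled von Koch snowflake are John sets. John sets are exactly those whose approach cost has the smallest possible order.

**Proposition 2.** *Every safety set satisfies $\Phi_T(\mathcal E)\ge2\sqrt{\Lambda T}-\Lambda/\rho_0$. For fixed $\Lambda$, we have $\Phi_T(\mathcal E)=\mathcal O(\sqrt T)$ if and only if $\mathcal E$ is a John set.*

Cusps produce every exponent between $1/2$ and $1$.

**Proposition 3.** *Fix $\Lambda$, $J$ and $\beta\ge1$.*

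*(a) If every $z\in\mathcal E$ has a 1-Lipschitz curve $\eta$ from $z$ to $0$ with $\rho(\eta(t))\ge t^\beta/J$, then $\Phi_T(\mathcal E)=\mathcal O(T^{1-1/(3\beta-1)})$.*

*(b) If some $z\in\mathcal E$ satisfies $\rho(y)\le J\|y-z\|^\beta$ for all $y$, then $\Phi_T(\mathcal E)=\Omega(T^{1-1/(3\beta-1)})$.*

*Both parts apply, for a suitable $J$, to the cusp $\{(a,b):0\le a\le1,\ |b|\le a^\beta\}$, translated so that $0$ is an interior point.*

We next compare with the sharpness of Hutchinson et al. (2023). In the Euclidean norm it is $\mathrm{Sharp}_{\mathcal E}(\Delta):=\max_{z\in\mathcal E}\operatorname{dist}(z,\mathcal E_\Delta)$, where $\mathcal E_\Delta:=\{\rho\ge\Delta\}$. On convex sets, the slope of the sharpness at zero gives the exact leading term.

**Proposition 4.** *Let $\mathcal E$ be convex. Then $\kappa:=\lim_{\Delta\downarrow0}\mathrm{Sharp}_{\mathcal E}(\Delta)/\Delta$ exists. If $\delta$ is fixed or $\delta=1/T$, then*

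$$\Phi_T(\mathcal E)=(2+o(1))\,\kappa^{3/2}\sqrt{\Lambda T}\qquad\text{as }T\to\infty.$$

On general sets, sharpness does not detect narrow passages.

**Proposition 5.** *For every function $\psi(T)=o(T)$, there is a planar safety set with connected and dense interior such that $\mathrm{Sharp}_{\mathcal E}(\Delta)\le12\Delta$, and yet $\Phi_T(\mathcal E)\ge\psi(T)$ for all large $T$.*

### 4.2 Regret Bounds

Fix a response $g$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2I)$. Define the optimal regret for a reward and for the set by

$$\mathfrak R_T(f):=\inf\{B:\text{ some $\delta$-safe algorithm has }\mathbb P_g(R_T\le B)\ge3/4\},\qquad \mathfrak R_T(\mathcal E):=\sup_{f\ \text{1-Lipschitz}}\mathfrak R_T(f).$$

The algorithm in this infimum may be tailored to $g$, provided that it is $\delta$-safe.

For $y\in\mathcal E^\circ$ and $0<r\le\rho(y)$, let

$$G^+(y,r):=\max_{\bar{\mathcal B}(y,r/2)}G,\qquad G^-(y):=\min_{\bar{\mathcal B}(y,\rho(y)/2)}G.$$

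We call the reward *$H$-binding* if $G^+(y,\rho(y))\le H\,G^-(y)$ for all $y\in\mathcal E^\circ$. This holds in the usual situations where the constraint is what limits the reward.

- Every linear or convex $f$ is 3-binding, since $G$ is then concave and nonnegative on $\bar{\mathcal B}(y,\rho(y))$.
- If $G\ge c\rho$ for some $c>0$, then $f$ is $(1+2M/c)$-binding. This covers every concave $f$ on $\mathbb R^n$ that exceeds $\max_{\mathcal E}f$ at some point $\bar y$, as one sees by moving a distance $\rho(y)$ from $y$ toward $\bar y$.

With $C$ a sufficiently large universal constant, put

$$C_*:=C\,nK\mu^{-6}\log(2nK),\qquad \lambda:=\frac{\log(T/\delta)}{\log(1/\delta)},\qquad c_0:=D\left(1+\frac{\Lambda}{\rho_0^2}\right).$$

**Theorem 6.** *Let $\mathcal E$ be any compact set, let Assumptions 1 and 3 hold, and suppose that $g$ is $(L/16)$-Lipschitz. Then, for every $T$,*

$$\frac{\Phi_T(\mathcal E)}{432}-c_0\ \le\ \mathfrak R_T(\mathcal E)\ \le\ C_*\lambda\,\big(9\,\Phi_T(\mathcal E)+c_0\big).$$

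*For every $H$-binding reward,*

$$\frac{\Phi_T[G]}{48H}-Mc_0\ \le\ \mathfrak R_T(f)\ \le\ C_*\lambda H\,\Phi_T[G].$$

When $\delta\le1/T$ we have $\lambda\le2$, so no logarithmic factor separates the two sides. For fixed $\delta$, the factor $\lambda$ is $\mathcal O(\log T)$. The following classification holds at fixed $\delta$ without any such loss.

**Theorem 7.** *Under the hypotheses of Theorem 6, fix $\sigma$ and $\delta$ and let $T\to\infty$.*

*(a) If $\mathcal E^\circ$ is connected and dense in $\mathcal E$, then $\mathfrak R_T(\mathcal E)=o(T)$. Otherwise, $\mathfrak R_T(\mathcal E)=\Theta(T)$.*

*(b) We always have $\mathfrak R_T(\mathcal E)=\Omega(\sqrt T)$. Moreover, $\mathfrak R_T(\mathcal E)=\mathcal O(\sqrt T)$ if and only if $\mathcal E$ is a John set.*

Thus a nonparametric response can be optimized globally and safely at the rate $\sqrt T$ on every John set, in any dimension. On a convex set with $\delta=1/T$, Proposition 4 shows that the optimal regret has order $\kappa^{3/2}\sigma\sqrt{T\log T}$.

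Both theorems follow from the next two results. The first needs neither Gaussian noise nor the slack factor 16.

**Lemma 8.** *Under Assumptions 1–3, Algorithm 1 with any tube satisfies, with probability at least $1-\delta$,*

$$R_T\le C_*\lambda\int_0^\ell G^+(\gamma(s),r(s))\,w(r(s))\,ds+T\,G^+(\gamma(\ell),r(\ell)).$$

**Theorem 9.** *Let $g$ satisfy Assumption 1 and be $(L/16)$-Lipschitz, and let the noise be i.i.d. $\mathcal N(0,\sigma^2I)$. For every reward, every $\delta$-safe algorithm satisfies*

$$R_T\ge\frac1{48}\Big(\Phi_T[G^-]-4G(0)\big(1+\Lambda/\rho_0^2\big)\Big)$$

*with probability at least $1-3\cdot15^n\delta^{1/4}\ge1/2$ under $g$.*

The difficulty in Theorem 9 is that a general algorithm need not follow a path. It may jump, randomize over many corridors, or play actions that it has not certified. We therefore cut $\mathcal E$ along each level set of the geodesic distance from the origin. For each cut, we build $15^n$ alternative responses that agree with $g$ until just before the cut, such that every action beyond the cut is unsafe under one of them. The algorithm must sample near a cut before it first plays beyond it. Integrating the cost of these samples over all levels gives the geodesic distance. The details are in Appendix B.

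Theorem 9 applies to an agent that is handed the true $g$ as an unverified model, whereas Algorithm 1 uses no model. In the setting of Theorem 6 with $\delta\le1/T$, such a model therefore saves at most a constant factor in the leading term. *Trusted* structure is different, and our lower bound does not cover an agent that needs to be safe only on a smaller class of maps. For example, on the sets of Proposition 5, an agent that knows the response to be linear obtains $\tilde{\mathcal O}(T^{2/3})$ regret by the sharpness bound of Hutchinson et al. (2023). An agent that knows only a Lipschitz bound can be forced to suffer nearly linear regret on the same linear response.

## Appendix A. Proofs from Section 4.1

We use one estimate repeatedly. Suppose that $z\in\mathcal E$ satisfies $\rho(y)\le\omega(\|y-z\|)$ for all $y$. Along a path, the distance to $z$ is 1-Lipschitz and runs from $\|z\|$ to some final value $u$. Hence

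$$\Phi_T[G_z]\ge\inf_{u>0}\left\{\Lambda\int_u^{\|z\|}\frac{t\,dt}{\omega(t)^3}+Tu\right\}.\tag{1}$$

If $\omega(t)=t/\kappa$ with $\kappa\ge1$, then $\|z\|\ge\rho_0$, and (1) gives

$$\Phi_T[G_z]\ge2\kappa^{3/2}\sqrt{\Lambda T}-\kappa^3\Lambda/\rho_0.\tag{2}$$

### A.1 Proof of Proposition 2

Every boundary point $z$ satisfies $\rho(y)\le\|y-z\|$, so (2) with $\kappa=1$ proves the first claim. The bound for John sets is Proposition 3(a) with $\beta=1$, which is proved below.

Conversely, suppose that $\Phi_T(\mathcal E)<A\sqrt T$ for all $T\ge1$. Given $z\in\mathcal E$ and $0<r\le D$, take $T=\lceil(2A/r)^2\rceil$. Then some path ends within $A/\sqrt T\le r/2$ of $z$ and satisfies

$$\Lambda\int\|\gamma-z\|\,\rho(\gamma)^{-3}\,ds\le A\sqrt T\le A(2A+D)/r.$$

In particular, $\mathcal E^\circ$ is dense in $\mathcal E$.

Now let $z\in\mathcal E^\circ$ and $r=\rho(z)$. Stop this path at its first visit to $\bar{\mathcal B}(z,r/2)$, continue straight to $z$, and reverse the direction. The straight part has length at most $r/2$ and clearance at least $r/2$. On the other part, $\|\gamma-z\|\ge r/2$. We obtain a 1-Lipschitz curve $\eta_z$ from $z$ to $0$ with

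$$\int\rho(\eta_z)^{-3}\,dt\le B/r^2,\qquad B:=4+2A(2A+D)/\Lambda.\tag{3}$$

Along this curve, $|(\rho^{-2})'|\le2\rho^{-3}$ almost everywhere. By (3), its clearance is therefore always at least $r/\sqrt{1+2B}$.

Stop $\eta_z$ at its first point of clearance $2r$, or at its end if there is no such point. The stopped curve has clearance at most $2r$, so (3) bounds its duration by $8Br$. Unless we have arrived at $0$, repeat the construction from the stopping point. The clearance doubles at each repetition, so we reach $0$ after finitely many pieces.

On piece $k=0,1,\dots$, the total elapsed time is at most $16B\,2^kr$, and the clearance is at least $2^kr/\sqrt{1+2B}$. The concatenated curve thus satisfies Definition 3 with $J=16B\sqrt{1+2B}$.

Finally, each such curve has duration at most $J\rho_0$, and can be extended to $[0,J\rho_0]$ by resting at $0$. Density and the Arzelà–Ascoli theorem then give curves for the boundary points. ∎

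### A.2 Proof of Proposition 3

For (a), extend $\eta$ by resting at $0$ so that its duration is $\ell=(J\rho_0)^{1/\beta}$. Traverse it backward until $t=u$. The cost of this path is at most

$$\int_u^\ell t\,w(t^\beta/J)\,dt+Tu=\mathcal O(u^{2-3\beta}+Tu),$$

uniformly in $z$. Take $u=\ell\,T^{-1/(3\beta-1)}$.

For (b), estimate (1) gives $\Phi_T[G_z]\ge\inf_{u>0}(cu^{2-3\beta}+Tu)-\mathcal O(1)$ for some $c>0$, which has the stated order.

The tip of the cusp satisfies (b). To check (a) at a point $(a,b)$ with $a\le1/2$, move vertically to the axis, then along the axis to $(1/2,0)$, and then along a fixed interior curve to the initial response. On the vertical part, the clearance is at least $t/\sqrt{1+\beta^2}$, because the boundary graphs are $\beta$-Lipschitz. At a point $(a',0)$ of the horizontal part, we have $t\le a'$ and the clearance is at least $(a'/2)^\beta$. The remaining points lie in the part of the cusp with $a\ge1/4$. This part is the closure of a Lipschitz domain, so it is a John set. ∎

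### A.3 Proof of Proposition 4

The clearance is concave on $\mathcal E$. Hence $z+\theta(y-z)\in\mathcal E_{\theta\Delta}$ whenever $z\in\mathcal E$, $y\in\mathcal E_\Delta$ and $0<\theta\le1$. It follows that $\operatorname{dist}(z,\mathcal E_\Delta)/\Delta$ is nondecreasing in $\Delta$. So $\kappa$ exists and equals $\inf_\Delta\mathrm{Sharp}_{\mathcal E}(\Delta)/\Delta\ge1$.

The sets $\{z\in\mathcal E:\operatorname{dist}(z,\mathcal E_\Delta)\ge\kappa\Delta\}$ are nonempty, compact and nested, so they have a common point $z$. This point satisfies $\rho(y)\le\|y-z\|/\kappa$ for all $y$, and (2) gives the lower bound.

For the upper bound, fix $\kappa'>\kappa$ and $\Delta\le\rho_0$ with $\mathrm{Sharp}_{\mathcal E}(\Delta)\le\kappa'\Delta$. Given $z$, choose $y\in\mathcal E_\Delta$ with $\|y-z\|\le\kappa'\Delta$. Move straight from $0$ to $y$, and then straight toward $z$ until the distance to $z$ is at most $u$. By concavity, the first segment has clearance at least $\Delta$, and the second has clearance at least $t/\kappa'$ at distance $t$ from $z$. The cost is at most

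$$D^2w(\Delta)+\kappa'D+\Lambda(\kappa')^3/u+Tu.$$

Choosing $u=(\kappa')^{3/2}\sqrt{\Lambda/T}$ gives $2(\kappa')^{3/2}\sqrt{\Lambda T}+\mathcal O(1+\Lambda)$. Since $\kappa'>\kappa$ was arbitrary, the claim follows. ∎

### A.4 Proof of Proposition 5

For $k\ge0$, let $Q_k:=[2^{-k-1}-\omega_k,\,2^{-k}]^2$, where $0<\omega_k\le2^{-k-3}$. Let $\mathcal E$ be the union of these squares and their limit point $z=(0,0)$. We work in these coordinates, with the initial response at the center of $Q_0$, so that $\rho_0\ge1/4$. Consecutive open squares overlap, so the interior is connected and dense.

For $\Delta\le1/4$, let $j$ be the largest index with $2^{-j-1}\ge2\Delta$, so that $2^{-j}<8\Delta$. Points of $Q_0,\dots,Q_j$ lie within $\sqrt2\Delta$ of $\mathcal E_\Delta$. All other points lie in $[0,2^{-j}]^2$, and so lie within $12\Delta$ of the center of $Q_j$, which belongs to $\mathcal E_\Delta$. For larger $\Delta$, the sharpness bound follows from $D=\sqrt2$.

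The line $a+b=2^{-k}$ meets $\mathcal E$ in a segment of length $2\sqrt2\,\omega_k$, so $\rho\le2\omega_k$ on this line. Until a path reaches the line, it stays at distance at least $2^{-k-1}$ from $z$. If it does reach the line, then by that time $\int ds/\rho\ge\log(\rho_0/(2\omega_k))$. Therefore

$$\Phi_T[G_z]\ge2^{-k-1}\min\big\{T,\ \log(1/(8\omega_k))\big\}\qquad\text{for every }k.$$

Choose increasing integers $T_k$ such that $\psi(T)\le2^{-k-1}T$ for $T\ge T_k$. Then choose $\omega_k$ with $\log(1/(8\omega_k))\ge T_{k+1}$. The claim holds on each interval $[T_k,T_{k+1}]$. ∎

## Appendix B. Proofs of the Regret Bounds

### B.1 Upper Bound (Proofs of Lemmas 1 and 8)

**Proof of Lemma 1.** Condition on the history at the start of a measurement in stage $k$. Each coordinate of its error exceeds $e_k/\sqrt n$ in absolute value with probability at most

$$2\exp\big(-m_ke_k^2/(2n\sigma^2)\big)\le\frac{\delta_k}{n(K+1)}.$$

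There are at most $K+1$ measurements per stage, and only stages $k<T$ can begin. So with probability at least $1-\delta$, every completed measurement in every stage $k$ has error at most $e_k$. We work on this event.

The bound $\|g(a_k)-p_k\|\le r_k/4$ holds for $k=0$. Suppose that it holds for $k$, and put $h:=\mu r_k/8$. By Assumption 1, every response in stage $k$ is within $r_k/4+h\le3r_k/8$ of $p_k$, and is therefore safe. If the test is passed, then

$$\|g(a_{k+1})-p_{k+1}\|\le(r_k/4-5e_k)+e_k+e_k\le r_{k+1}/4,$$

because $\|p_{k+1}-p_k\|\le e_k$ and $r_{k+1}\ge r_k-e_k$. This proves the first part by induction.

Now let Assumption 3 hold, and put $\hat D:=\|p_k-\hat g(a_k)\|\le r_k/4+e_k$. If $\hat D\le r_k/8$, then $a_k$ itself passes the test. Otherwise, $h\le\mu\hat D$. Since $\rho(g(a_k))\ge3r_k/4$, Assumption 3 provides a measured action $x$ for which $q:=g(x)-g(a_k)$ satisfies $\langle v,q\rangle\ge\mu h$ and $\|q\|\le h$. Using $\mu h/2=8e_k$, we get

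$$\|\hat g(a_k)+q-p_k\|^2\le\hat D^2-2\mu h\hat D+h^2\le\hat D^2-\mu h\hat D\le(\hat D-8e_k)^2.$$

Hence $\|\hat g(x)-p_k\|\le\hat D-8e_k+2e_k\le r_k/4-5e_k$, and $x$ passes the test. ∎

**Proof of Lemma 8.** We work on the event of Lemma 1. For $s\in[s_k,s_k+e_k]\cap[0,\ell]$, both $\|\gamma(s)-p_k\|$ and $|r(s)-r_k|$ are at most $r_k/128$. Hence

$$\bar{\mathcal B}(p_k,3r_k/8)\subseteq\bar{\mathcal B}(\gamma(s),r(s)/2).$$

So each round of stage $k$ has regret at most $G^+(\gamma(s),r(s))$, for every such $s$. By the definitions of $m_k$ and $e_k$, the number of rounds in the stage is at most

$$(K+1)m_k\le C_*\lambda\,e_k\,w(r(s)).$$

Multiply these two bounds, average over $s\in[s_k,s_{k+1}]$, and sum over $k<N$. This gives the integral term. Since $\ell\in[s_N,s_N+e_N]$, each play of $a_N$ has regret at most $G^+(\gamma(\ell),r(\ell))$. ∎

### B.2 Lower Bound (Proof of Theorem 9)

The next lemma supplies the alternative responses. It works however thin the unsafe region is, because it collapses whole balls onto single unsafe points.

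**Lemma 10.** *Let $F\subseteq\mathcal E$, let $\zeta>0$, and put $\tilde\rho:=\max(\rho,\zeta)$. There are 16-Lipschitz maps $\Psi_1,\dots,\Psi_{15^n}:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) every $y\in F$ has $\Psi_j(y)\notin\mathcal E$ for some $j$;*

*(ii) $\|\Psi_j(y)-y\|\le\frac32\tilde\rho(y)$ for all $y$ and $j$;*

*(iii) $\Psi_j(y)=y$ unless some point of $F$ lies within $\tilde\rho(y)/3$ of $y$.*

**Proof.** Repeatedly choose a point $c_i\in\mathcal E$ that is not yet covered, and add the ball $B_i:=\bar{\mathcal B}(c_i,r_i)$ with $r_i:=\tilde\rho(c_i)/12$. The radii are bounded below, so finitely many steps cover $\mathcal E$. Distinct centers satisfy $\|c_i-c_k\|>\min(r_i,r_k)$. Write $2B_i:=\bar{\mathcal B}(c_i,2r_i)$.

Suppose that $2B_i$ meets $2B_k$. Since $\tilde\rho$ is 1-Lipschitz, $|r_i-r_k|\le(r_i+r_k)/6$, and so $5/7\le r_k/r_i\le7/5$. For fixed $i$, all such centers $c_k$, including $c_i$, lie within $24r_i/5$ of $c_i$ and are $5r_i/7$-separated. By comparing volumes, their number is at most

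$$\left(1+2\cdot\tfrac{24}5\cdot\tfrac75\right)^n\le15^n.$$

A greedy coloring with $15^n$ colors therefore makes the doubled balls of each color disjoint.

Since $\rho(c_i)\le12r_i$, there is $z_i\notin\mathcal E$ with $\|z_i-c_i\|\le13r_i$. Let $\chi_i(y):=\min\{1,(2-\|y-c_i\|/r_i)_+\}$, and define

$$\Psi_j(y):=y+\sum_i\chi_i(y)(z_i-y),$$

where the sum is over the balls $B_i$ of color $j$ that meet $F$. Each such $B_i$ is mapped to $z_i$, which proves (i).

On such a ball $2B_i$, we have $\tilde\rho(y)\ge10r_i$ and $\|z_i-y\|\le15r_i$, and some point of $F$ is within $3r_i$ of $y$. This proves (ii) and (iii).

Finally, $\Psi_j$ is Lipschitz, and almost everywhere its derivative is either $I$ or $(1-\chi_i)I+(z_i-y)\nabla\chi_i^\top$. The norm of this matrix is at most $1+15$. ∎

**Proof of Theorem 9.**

*Step 1: the geodesic distance.* Let $\phi(y)$ be the infimum of $\int G^-(\gamma)\,w(\rho(\gamma))\,ds$ over paths that end at $y$. Set $\phi(y)=\infty$ if there is no such path. The function $\phi$ is continuous on the component of $\mathcal E^\circ$ that contains $0$, and is infinite elsewhere. Put

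$$V:=\Phi_T[G^-]=\inf_{y\in\mathcal E^\circ}\{\phi(y)+TG^-(y)\},\qquad\nu(y):=1+\frac{\Lambda}{\rho(y)^2},\qquad b(y):=2G(y)\nu(y).$$

We must show that $R_T\ge(V-2b(0))/48$. Safe play has nonnegative regret, so we may assume that $V>2b(0)$.

We need two properties of $\phi$. The first is

$$\phi(y')\le\phi(y)+b(y)\qquad\text{if }\phi(y)<\infty\text{ and }\|y'-y\|\le\rho(y)/3.\tag{4}$$

Indeed, each point $q$ of the segment from $y$ to $y'$ has $\rho(q)\ge\frac23\rho(y)\ge2\|q-y\|$. Thus $G^-(q)\le G(y)$ and $w(\rho(q))\le\frac{27}8w(\rho(y))$. The segment therefore costs at most $\frac98G(y)\nu(y)$.

The second property is

$$\rho(y)\ge\zeta:=\rho_0e^{-3T}\qquad\text{if }\phi(y)\le V/2.\tag{5}$$

To see this, take a path to $y$ whose integral is less than $3V/4$. Every point of this path has $\phi<3V/4$, and hence $G^->V/(4T)$ by the definition of $V$. It follows that $\int ds/\rho\le3T$. Since $|(\log\rho)'|\le1/\rho$ along the path, (5) holds.

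*Step 2: crossing one level.* Write $q_t:=g(x_t)$. This always refers to the fixed map $g$, even when the data are generated by another response. For a level $\xi\in[b(0),V/2]$, define

$$I(\xi):=\sum_{t:\ \phi(q_t)\le\xi<\phi(q_t)+b(q_t)}\frac1{\nu(q_t)}.$$

Call $\xi$ *cheap* if all $q_t$ lie in $\mathcal E$, some $q_t$ has $\phi(q_t)>\xi$, and $I(\xi)\le1/6$. We claim that

$$\mathbb P_g(\xi\text{ is cheap})\le15^n\delta^{1/4}.\tag{6}$$

Apply Lemma 10 with $F=\{y\in\mathcal E:\phi(y)>\xi\}$ and with $\zeta$ from (5). Put $g_j:=\Psi_j\circ g$, which is $L$-Lipschitz. By (4), no point of $F$ lies within $\rho_0/3$ of the origin, so (iii) gives $g_j(0)=0$. Thus $g_j$ satisfies Assumption 1, and the safety guarantee of the algorithm applies to it. Write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $g_j$.

Let $\tau$ be the first round with $\phi(q_\tau)>\xi$, and set $\tau=T+1$ if there is none. For fixed $j$, put $h_t:=\Psi_j(q_t)-q_t$ and $S_j:=\sigma^{-2}\sum_{t<\tau}\|h_t\|^2$. Consider the event

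$$A_j:=\left\{\tau\le T,\quad\Psi_j(q_\tau)\notin\mathcal E,\quad S_j\le\tfrac12\log(1/\delta)\right\}.$$

Under $g_j$, this event implies a safety violation, so $\mathbb P_j(A_j)\le\delta$. The event is determined once $x_\tau$ is chosen, before $y_\tau$ is observed. The likelihood ratio of $\mathbb P_g$ to $\mathbb P_j$ on this stopped history is

$$Z=\exp\Big(-\sigma^{-2}\sum_{t<\tau}\langle h_t,\ y_t-g_j(x_t)\rangle-S_j/2\Big).$$

The variable $Z^2e^{-S_j}$ is a stopped Gaussian exponential martingale under $\mathbb P_j$, so it has mean one. By the Cauchy–Schwarz inequality,

$$\mathbb P_g(A_j)=\mathbb E_j[Z\mathbf 1_{A_j}]\le\big(\mathbb E_j[e^{S_j}\mathbf 1_{A_j}]\big)^{1/2}\le(\delta^{-1/2}\delta)^{1/2}=\delta^{1/4}.$$

It remains to show that some $A_j$ occurs when $\xi$ is cheap. In that case $q_\tau\in F$, so (i) gives an index $j$ with $\Psi_j(q_\tau)\notin\mathcal E$. For $t<\tau$ we have $\phi(q_t)\le\xi$, and so $\tilde\rho(q_t)=\rho(q_t)$ by (5). If $h_t\ne0$, then (iii) and (4) give $\xi<\phi(q_t)+b(q_t)$, which means that round $t$ is counted in $I(\xi)$.

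Since $I(\xi)\le1/6$, each counted round has $\nu(q_t)\ge6$, and therefore $\rho(q_t)^2\le\frac65\Lambda/\nu(q_t)$. By (ii),

$$\sigma^2S_j\le\frac94\cdot\frac65\,\Lambda\,I(\xi)\le\frac\Lambda2.$$

So $A_j$ occurs. A union bound over $j$ proves (6).

*Step 3: integrating over levels.* By (6), Fubini's theorem and Markov's inequality, the cheap levels occupy more than half of $[b(0),V/2]$ with probability at most $2\cdot15^n\delta^{1/4}$. Hence, with probability at least $1-3\cdot15^n\delta^{1/4}$, all responses are safe and the cheap levels occupy at most half of this interval. We work on this event.

If $\phi(q_t)\le V/2$ in every round, then $G(q_t)\ge G^-(q_t)\ge V/(2T)$ in every round, and so $R_T\ge V/2$.

Otherwise, every level in $[b(0),V/2]$ is crossed, so each level that is not cheap has $I(\xi)>1/6$. Round $t$ contributes at most $b(q_t)/\nu(q_t)=2G(q_t)$ to the integral of $I$. Therefore

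$$2R_T\ge\int_{b(0)}^{V/2}I(\xi)\,d\xi\ge\frac1{12}\left(\frac V2-b(0)\right),$$

which is the required bound. ∎

### B.3 Complete Regret Bound (Proof of Theorem 6)

Theorem 9 holds with probability at least $1/2$, so its event intersects every event of probability at least $3/4$. Since $G(0)\le MD$, we get

$$\mathfrak R_T(f)\ge\big(\Phi_T[G^-]-4Mc_0\big)/48.\tag{7}$$

Let $\Phi_T^+[G]$ be the infimum over tubes of $\int G^+(\gamma,r)w(r)\,ds+TG^+(\gamma(\ell),r(\ell))$. Lemma 8 gives

$$\mathfrak R_T(f)\le C_*\lambda\,\Phi_T^+[G].\tag{8}$$

For an $H$-binding reward, we have $\Phi_T[G^-]\ge\Phi_T[G]/H$. Taking $r=\rho\circ\gamma$ also gives $\Phi_T^+[G]\le H\Phi_T[G]$. This proves the second statement of the theorem.

For the first statement, put $\Phi^-:=\sup_z\Phi_T[G_z^-]$ and $\Phi^+:=\sup_z\Phi_T^+[G_z]$. We claim that

$$\Phi^-\le\Phi_T(\mathcal E)\le\Phi^+\le9\Phi^-+c_0.\tag{9}$$

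The first two inequalities hold because $G^-\le G\le G^+$ and $w$ is decreasing.

For the third, fix $z$ and a path $\gamma$. Follow $\gamma$ with radius $r=\rho\circ\gamma$ until the first point $y$ with $\|y-z\|\le\frac34\rho(y)$. Before that point, $G_z^+\le\frac53G_z$ and $G_z^-\ge\frac13G_z$, so $G_z^+\le5G_z^-$. If there is no such point, the tube costs at most five times the $G_z^-$-cost of $\gamma$.

Otherwise, put $a:=\rho(y)\le D/2$. Continue the tube with center $z+(u/a)(y-z)$ and radius $u$, as $u$ decreases from $a$ to $u_0:=\min(a,\sqrt{\Lambda/T})$. This is a valid tube, because the center moves at speed at most $3/4$ and has clearance at least $a-(a-u)=u$. On this part $G_z^+\le2u$. Its cost, including the terminal term, is at most

$$\int_{u_0}^a2u\,w(u)\,du+2Tu_0\le D+4\sqrt{\Lambda T}.$$

Thus $\Phi^+\le5\Phi^-+D+4\sqrt{\Lambda T}$.

For a boundary point $z$, we have $G_z^-\ge G_z/2$. So (2) gives $\sqrt{\Lambda T}\le\Phi^-+\Lambda/(2\rho_0)$. Since $D+2\Lambda/\rho_0\le c_0$, this proves (9).

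A 1-Lipschitz reward with maximizer $z$ has $G\le G_z$. Hence (8) and (9) give the upper bound on $\mathfrak R_T(\mathcal E)$. Applying (7) to the rewards $f=-G_z$ gives

$$\mathfrak R_T(\mathcal E)\ge(\Phi^--4c_0)/48\ge\Phi_T(\mathcal E)/432-c_0.\qquad∎$$

### B.4 Proof of Theorem 7

**(a)** Let $\mathcal W$ be the component of $\mathcal E^\circ$ that contains $0$. The interior is connected and dense exactly when $\mathcal E$ is the closure of $\mathcal W$.

If this fails, some $z\in\mathcal E$ has positive distance from $\mathcal W$, and $\Phi_T[G_z]\ge T\operatorname{dist}(z,\mathcal W)$. Theorem 6 then gives a linear lower bound. Always playing $0$ gives a linear upper bound.

If it holds, fix $\varepsilon>0$ and a finite $\varepsilon$-net of $\mathcal E$ inside $\mathcal W$. For each net point, fix a tube that ends there and has constant radius at most $\varepsilon$. For a 1-Lipschitz reward, use the tube that ends nearest to a maximizer. Lemma 8 gives $R_T\le\mathcal O(\log T)+\frac32\varepsilon T$, uniformly in the reward. Since $\varepsilon$ was arbitrary, $\mathfrak R_T(\mathcal E)=o(T)$.

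**(b)** The bound $\Omega(\sqrt T)$ and the necessity of the John condition follow from Theorem 6 and Proposition 2. For sufficiency, we remove the factor $\lambda$ by assigning most of the risk to the last stages.

Let $z$ maximize a 1-Lipschitz reward. Let $\eta$ be its curve from Definition 3, extended to duration $\ell_0:=J\rho_0$. Use the tube

$$\gamma(s)=\eta(\ell_0-s),\qquad r(s)=(\ell_0-s)/J,\qquad 0\le s\le\ell_0-\ell_0/\sqrt T,$$

with risks $\delta_k=2^{k-N}\delta$. Put $t_k:=\ell_0-s_k$. Then $t_k=\ell_0(1-\theta)^k$ with $\theta:=\mu^2/(128J)$, and $\ell_0/\sqrt T\le t_N\le2\ell_0/\sqrt T$.

On the event of Lemma 1, each round of stage $k$ has regret at most $\|p_k-z\|+r_k\le2t_k$. The stage lasts $\mathcal O(1+(N-k)/t_k^2)$ rounds, with a constant that does not depend on $T$ or on the reward. Each play of $a_N$ has regret at most $2t_N$. Therefore

$$R_T=\mathcal O\Big(\sum_{k<N}t_k+\frac1{t_N}\sum_{j\ge1}j(1-\theta)^j+T\,t_N\Big)=\mathcal O(\sqrt T).\qquad∎$$
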